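\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\S}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bchi}{\boldsymbol\chi}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\SwRe}{\mathrm{Swap}\mathfrak R}
\newcommand{\HiRe}{\mathrm{Hist}\mathfrak R}
\newcommand{\poly}{\mathrm{poly}}

\title{Constant Swap Regret in General-sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that all players of a general-sum Markov game run the same learning algorithm and observe their exact action values. Erez et al.\ bound the swap regret after $T$ episodes by $\widetilde O(T^{1/2+\alpha})$, under a condition on the iterates that is not known to hold. With the same feedback and no such condition, we give a decentralized algorithm whose swap regret is \emph{independent of $T$}. The bound is $(mSA)^{O(H)}$ for $m$ players, $S$ states, $A$ actions and horizon $H$, so at any fixed horizon it is polynomial in the number of players. A second algorithm, in which the players also signal through their policies, runs in polynomial time at every horizon and has swap regret $\poly(m,S,A,H,\log T)\cdot T^{1/2-1/(2H)}$. At any fixed horizon it also attains polylogarithmic regret against all history-dependent deviations. Both results start from the observation that exact feedback lets the players evaluate policies they never play. This allows them to measure the weights in the per-state regret, which earlier analyses treat as unknown.
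\end{abstract}

\section{Introduction}

In a Markov game \citep{shapley}, several agents act in a shared environment whose state moves according to their joint action. A learner facing arbitrary opponents cannot minimize regret efficiently in such a game. \citet{erez} therefore proposed to study \emph{self-play}, where every agent runs the same algorithm. For agents who observe their exact state-action values, they prove a swap regret bound of $\widetilde O(m^2SH^4A^3D_{\max}\sqrt T)$, where $D_{\max}$ is the reciprocal of the smallest probability in the iterates. This is $\widetilde O(T^{1/2+\alpha})$ if $D_{\max}=O(T^\alpha)$, and it may be linear in $T$.

Even the most favorable case, $\alpha=0$, is far from what is known for normal-form games, where self-play keeps the regret bounded \citep{liu,abbadi}. This leads to the following question.

\begin{center}
\bfseries\itshape
Can many agents who influence each other's transitions\\ keep their swap regret bounded as the number of episodes grows?
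\end{center}

We show that they can. The regret in a Markov game is a sum of per-state regrets, each weighted by the probability that the deviating policy reaches the state. These weights change over time and are not part of the feedback. Existing analyses pay for their total variation, which is the source of the factor $D_{\max}\sqrt T$.

Our approach has three steps. First, action values are polynomials in the policy profile. A few tiny perturbations of the current profile therefore reveal the action values of any other profile, at almost no cost in regret. Second, such evaluations let each agent measure the weights that matter to it, and choose a Markov policy for which a prescribed positive combination of its weighted regrets vanishes. Third, we update the coefficients of this combination on a dyadic schedule. A regret that is far below its limit has its coefficient updated rarely, and before the others, so that the more sensitive coefficients can anticipate the change. This order of updates permits an analysis with a bounded potential, and hence a bound free of $T$.

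\subsection{Summary of contributions}

Our results are for the full-information model of \citet{erez}. The agents play Markov policies, see only their own action values, and share no randomness.
\begin{itemize}
\item Algorithm~\ref{alg:main} has swap regret $(mSA)^{O(H)}$ for all $T$ simultaneously (Theorem~\ref{thm:main}). It passes no messages between agents. Its empirical play approaches a correlated equilibrium at rate $O(1/T)$.
\item Algorithm~\ref{alg:plan} encodes messages in its perturbations. It runs in time polynomial in all parameters, and its swap regret is at most a polynomial factor times $\min\{\sqrt T,\kappa^H\}$, where $\kappa=\widetilde O(mA^2H)$ (Theorem~\ref{thm:long}). Thus, at every horizon, an exponent strictly below $1/2$ is attainable with a prefactor of fixed polynomial degree.
\item The bound $\kappa^H$ also holds against deviations that see the entire history of the episode, including the past actions of all agents.
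\end{itemize}
Both algorithms need exact feedback, because interpolation amplifies noise. The theorem of \citet{erez} also has a term for approximate action values, and we give no counterpart to it. We have not optimized the polynomial factors, and we prove no lower bounds.

\subsection{Related work}

\paragraph{Learning in Markov games.}
The closest works are \citet{erez} and \citet{yorulmaz}. The conference version of the former claimed an unconditional $\widetilde O(T^{3/4})$ bound, which was replaced by the conditional bound above after an error was found. Its $O(\log T)$ result concerns agents who do not affect each other's transitions. \citet{yorulmaz} use layer-dependent step sizes to get external regret $O(T^{1-3/(3H+1)})$ against history-dependent policies, with a polynomial prefactor and no signalling. \citet{cai24} and \citet{mao} compute correlated equilibria at rate $\widetilde O(1/T)$, but their guarantees concern an output policy and not the regret during play.

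\paragraph{Hardness results for Markov games.}
\citet{foster} show that it is PPAD-hard to produce product Markov policies with sublinear regret against history-dependent deviations, when the horizon is part of the input. One therefore cannot expect a bound polynomial in $H$ in Theorem~\ref{thm:long}(a).

\paragraph{No-regret learning in games.}
In normal-form games, \citet{anagnostides} obtain $O(\log T)$ swap regret. Constant external regret \citep{liu,abbadi} and constant swap regret \citep{twoscale} were recently obtained through higher-order optimism. We borrow several ideas from this literature. Stationary distributions and weighted swap regret come from \citet{blum}, and weights indexed by a player's own history from \citet{morrill}. We use the Markov chain tree theorem for stability as \citet{anagnostides} do. Looking ahead before an update is the idea of mirror-prox \citep{nemirovski} and clairvoyant learning \citep{piliouras}, and slowing down when the regret is negative appears in \citet{soleymani}. \citet{cai25} recover the feedback of unplayed strategies by linearity, and Lemma~\ref{lem:query} is a polynomial version of that device. Section~\ref{sec:long} also uses communication through play \citep{hart}, the ellipsoid method of \citet{papadimitriou}, and the sequence of \citet{halton}.

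\section{Preliminaries}

\subsection{Problem setup}

\paragraph{Markov games.}
There are $m$ players and $S$ states, arranged in layers $\S_1=\{s_1\},\S_2,\dots,\S_{H+1}$. The last layer is a single terminal state, and $h(s)$ denotes the layer of $s$. Player $i$ has an action set $\A_i$ with $2\le|\A_i|\le A$. A joint action $\mathbf a$ at $s\in\S_h$ costs player $i$ an amount $\ell^i(s,\mathbf a)\in[0,1]$ and leads to a state of $\S_{h+1}$ drawn from $P(\cdot\mid s,\mathbf a)$. A policy $\pi^i$ assigns a distribution $\pi^i(\cdot\mid s)$ over $\A_i$ to each nonterminal state. Under a profile $\bpi=(\pi^1,\dots,\pi^m)$ the players draw their actions independently. We write $V^{i,\bpi}(s)$ for the expected loss of $i$ from $s$ onward, and $Q^{i,\bpi}(s,a)$ for the same loss when $i$ first plays $a$.

\paragraph{Interaction protocol.}
In episode $t$, player $i$ picks $\pi_t^i$ and then observes $Q^{i,\bpi_t}(s,a)$ for all $s$ and $a\in\A_i$. It knows its own index and action set, the layers, $m$ and $A$, and it has private randomness. It does not know $P$ or any loss function. Running time counts arithmetic operations.

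\paragraph{Learning objective.}
A \emph{history} $\xi$ at step $h$ lists the states visited so far, ending in $s(\xi)\in\S_h$, and all actions drawn before step $h$. A \emph{deviation} $\psi$ of player $i$ replaces its current draw $a$ by $\psi(\xi,a)$. Let $\Gain^i_\psi(\bpi)\in[-H,H]$ be $V^{i,\bpi}(s_1)$ minus the expected loss of $i$ under this deviation. A \emph{swap function} $\phi:\S\times\A_i\to\A_i$ is a deviation that depends on $\xi$ only through $s(\xi)$. Define
\[
\SwRe^i_T=\max_\phi\sum_{t=1}^T\Gain^i_\phi(\bpi_t),
\qquad
\HiRe^i_T=\max_\psi\sum_{t=1}^T\Gain^i_\psi(\bpi_t).
\]
The first quantity is the swap regret of \citet{erez}, and it is at most the second. A distribution over profiles is an $\varepsilon$-correlated equilibrium if $\E[\Gain^i_\phi(\bpi)]\le\varepsilon$ for all $i$ and $\phi$.

\paragraph{Additional notation.}
The local regret for replacing $a$ by $b$ at $s$ is
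\[
r^i_{\bpi}(s,a,b)=\pi^i(a\mid s)\big(Q^{i,\bpi}(s,a)-Q^{i,\bpi}(s,b)\big).
\]
It depends only on the strategies at $s$ and in later layers. Telescoping $V^{i,\bpi}(s_h)-\ell^i(s_h,\mathbf a_h)-V^{i,\bpi}(s_{h+1})$ along the deviating trajectory and taking expectations gives the value difference identity
\begin{equation}\label{eq:vd}
\Gain^i_\psi(\bpi)=\sum_{h=1}^H\ \sum_{\xi\text{ at step }h}{\Pr}_{\bpi,\psi}(\xi)\sum_{a\in\A_i}r^i_{\bpi}\big(s(\xi),a,\psi(\xi,a)\big).
\end{equation}

A distribution $x$ on $\A_i$ is \emph{balanced} for nonnegative rates $\Lambda(a,b)$ if $x(a)\sum_b\Lambda(a,b)=\sum_bx(b)\Lambda(b,a)$ for all $a$. Such an $x$ is a stationary distribution of a finite Markov chain, so it exists and can be computed efficiently. If $\pi^i(\cdot\mid s)$ is balanced for $\Lambda$ then, whatever the rest of the profile is,
\begin{equation}\label{eq:balance}
\sum_{a,b}\Lambda(a,b)\,r^i_{\bpi}(s,a,b)=0.
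\end{equation}
For positive rates $x$ is unique. By the Markov chain tree theorem \citep{tree}, $x(a)$ is then proportional to the sum, over spanning trees directed toward $a$, of the product of the $|\A_i|-1$ rates on the edges.

\subsection{Queries by interpolation}

A \emph{query} is a profile $\bchi$ of which each player knows its own part. The answer given to player $i$ is $Q^{i,\bchi}$. The players can obtain the answer while staying close to any \emph{base} profile $\bbeta$ of which they know their own parts. Let $B=mH+1$.

\begin{lemma}\label{lem:query}
Any adaptive sequence of queries, with any base profiles, can be answered using $B$ episodes per query. If $\bar\bpi_t$ is the base profile in use in episode $t$, then for all $i$, $\psi$ and $T$,
\[
\sum_{t=1}^T\Gain^i_\psi(\bpi_t)\le1+\sum_{t=1}^T\Gain^i_\psi(\bar\bpi_t).
\]
\end{lemma}

\begin{proof}
For the $j$th query, the players mix $(1-\theta)\bbeta+\theta\bchi$ state by state, for $B$ equally spaced values of $\theta$ in $[0,\theta_j]$, where $\theta_j=1/(4mH^2Bj^2)$. A trajectory involves at most $mH$ action draws, so each action value is a polynomial in $\theta$ of degree at most $mH$. Each player interpolates these polynomials and evaluates them at $\theta=1$.

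Each draw can be coupled with a draw from $\bbeta$ so that the two differ with probability at most $\theta$. Hence the expected loss, with or without $\psi$, changes by at most $mH^2\theta$. The total change in gain is at most $\sum_j2BmH^2\theta_j<1$.
\end{proof}

\section{Algorithm and main result}\label{sec:main}

The algorithm tracks one weighted regret for each way in which a deviating player can arrive at a state. Call a nonterminal state $s$ \emph{relevant} to player $i$ if $s=s_1$, or if $Q^{i,\bpi}(s,\cdot)$ is nonconstant for some $\bpi$. Suppose that $i$ plays $b$ at $s'$ and all other actions follow $\bpi$. Let $F^i_{\bpi}(s\mid s',b)$ be the probability that the next relevant state visited is $s$.

A \emph{trace} of player $i$ ending at $s$ is a sequence $\tau=(s^1,a^1,b^1,\dots,s^{l-1},a^{l-1},b^{l-1},s^l)$, where $s^1=s_1$, $s^l=s$, and the states are relevant and lie in increasing layers. It records that the draw $a^j$ was replaced by $b^j$ at $s^j$. Its weight is
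\[
w^i_{\bpi}(\tau)=\prod_{j<l}\pi^i(a^j\mid s^j)\,F^i_{\bpi}(s^{j+1}\mid s^j,b^j),
\]
which depends only on the layers before $h(s)$. A \emph{constraint} is a tuple $c=(i,\tau,a,b)$ with $a,b\in\A_i$, and it is maintained by player $i$. A constraint contains at most one triple (state, action, action) per layer, so the set $\C$ of all constraints has size at most $N=m(SA^2)^H$.

For $y\in(0,\infty)^{\C}$ we define the \emph{response} $\bpi=\bpi(y)$ one layer at a time, starting from the first. At a state $s$ relevant to $i$, consider the rates
\[
\Lambda^i_s(a,b)=\sum_{\tau\text{ ending at }s}\frac{w^i_{\bpi}(\tau)}{y(i,\tau,a,b)^2}.
\]
They are either all positive or all zero. If they are positive, $\pi^i(\cdot\mid s)$ is their balanced distribution. If they are zero, or if $s$ is not relevant, $\pi^i(\cdot\mid s)$ is uniform. For $\tau$ ending at $s$, put
\[
G(y)(i,\tau,a,b)=w^i_{\bpi(y)}(\tau)\,r^i_{\bpi(y)}(s,a,b)\in[-H,H].
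\]
To \emph{evaluate} $y$ means that each player, knowing only its own coordinates of $y$, finds its own parts of $\bpi(y)$ and $G(y)$. Lemma~\ref{lem:eval} does this with $mSA$ queries. Set
\[
L=4H(3mA)^H,\qquad \eta=\frac1{10LN}.
\]

In Algorithm~\ref{alg:main}, the \emph{slack} $z_k(c)$ measures how far constraint $c$ is from its limit after $k$ rounds. Each constraint divides the rounds into \emph{blocks}, and $y(c)$ forecasts its slack at the end of the current block.

\begin{algorithm}[ht]
\caption{Policy Optimization with Measured Weights}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $z_0(c)=y(c)=2N$ for all $c$, and let $\bbeta_0$ be the uniform profile.
\FOR{$k=0,1,2,\dots$}
\STATE Each $c$ whose block ended at round $k$ (each $c$, if $k=0$) opens the block $\{k+1,\dots,k+n\}$, where $n$ is the largest power of two that divides $k$ and satisfies $n^2\le z_k(c)$.
\FOR{each power of two $n$ dividing $k$, largest first (if $k=0$, only the common block length)}
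\STATE Evaluate $y$ and let $\hat g=G(y)$.
\STATE Each $c$ that has just opened a block of length $n$ sets $y(c)\gets z_k(c)-\eta n\,\hat g(c)$.
\ENDFOR
\STATE Evaluate $y$. Set $y_{k+1}=y$, $\bbeta_{k+1}=\bpi(y)$ and $z_{k+1}=z_k-\eta G(y)$.
\ENDFOR
\STATE \textbf{Play:} group the evaluations above, three at a time, into phases $0,1,2,\dots$. Answer the queries of phase $k$ by Lemma~\ref{lem:query}, with base profile $\bbeta_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
If all players run Algorithm~\ref{alg:main}, then with probability one, for every player $i$ and every $T$,
\[
\SwRe^i_T\le500\,m^5H^2SA\,\big(3mS^3A^7\big)^H.
\]
Each player uses $\poly(m)\,(SA)^{O(H)}$ operations per episode.
\end{theorem}

Section~\ref{sec:weights} reduces swap regret to the constraints and shows how to measure their weights. Section~\ref{sec:stable} proves that the response is stable, and Section~\ref{sec:slack} that no slack ever runs out. Dividing the bound by $T$ gives the following.

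\begin{corollary}[Convergence to a correlated equilibrium]
With probability one, for every $T$, the uniform distribution over $\bpi_1,\dots,\bpi_T$ is an $\varepsilon$-correlated equilibrium with $\varepsilon=(mSA)^{O(H)}/T$.
\end{corollary}

\subsection{Weighted regret with measurable weights}\label{sec:weights}

\begin{lemma}\label{lem:decomp}
For every player $i$ and swap function $\phi$ there is a set $\C_\phi\subseteq\C$ such that $\Gain^i_\phi(\bpi(y))=\sum_{c\in\C_\phi}G(y)(c)$ for all $y$.
\end{lemma}

\begin{proof}
In any profile, changing $\pi^i(\cdot\mid s)$ at a state that is not relevant leaves $V^{i,\bpi}(s)$ unchanged, and hence also $V^{i,\bpi}(s_1)$. Treating such states one at a time, we may assume that $\phi(s,\cdot)$ is the identity at all of them. The deviating player then follows $\pi^i$ between relevant states. It reaches a relevant state $s$ with probability $\sum_\tau w^i_{\bpi}(\tau)$, where the sum is over the traces ending at $s$ with $b^j=\phi(s^j,a^j)$ for all $j$. By \eqref{eq:vd}, we may take $\C_\phi$ to consist of all $(i,\tau,a,\phi(s,a))$ with such $s$ and $\tau$.
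\end{proof}

\begin{lemma}\label{lem:eval}
Let each player $j$ privately draw, once and for all, a policy $\rho^j$ whose entries $\rho^j(\cdot\mid s)$ are independent and uniform on the simplex. With probability one, every $y$ can then be evaluated using $mSA$ queries.
\end{lemma}

\begin{proof}
A polynomial that is not identically zero vanishes on a null set. So almost surely a state $s\ne s_1$ is relevant to $i$ exactly when $Q^{i,\brho}(s,\cdot)$ is nonconstant.

Suppose that the players know their parts of $\bpi=\bpi(y)$ before layer $h$, and the values of $F^i_{\bpi}$ between relevant states of those layers. For each $i$, $s\in\S_h$ and $a\in\A_i$, they query the profile $\bchi_a$ that equals $\bpi$ before layer $h$ and $\brho$ from layer $h$ on, except that $i$ plays $a$ at $s$. The answer contains $Q^{i,\brho}(s,\cdot)$, so $i$ learns whether $s$ is relevant.

For $h(s')<h$, let $q(s\mid s',b)$ be the probability of reaching $s$ under $\bpi$ after $i$ plays $b$ at $s'$. Then
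\[
Q^{i,\bchi_a}(s',b)-Q^{i,\bchi_{a'}}(s',b)=q(s\mid s',b)\big(Q^{i,\brho}(s,a)-Q^{i,\brho}(s,a')\big).
\]
If $s\ne s_1$ is relevant, the last factor is nonzero for some $a,a'$, so player $i$ obtains every $q(s\mid s',b)$. Conditioning on the first relevant state after $s'$ gives
\[
F^i_{\bpi}(s\mid s',b)=q(s\mid s',b)-\sum_{\substack{s''\text{ relevant}\\h(s')<h(s'')<h}}F^i_{\bpi}(s''\mid s',b)\sum_a\pi^i(a\mid s'')\,q(s\mid s'',a).
\]
Player $i$ now knows the weights of all traces ending at $s$, and computes $\pi^i(\cdot\mid s)$. After layer $H$, one query at $\bpi$ gives $G(y)$. This takes at most $m(S-1)A+1$ queries, which we pad to $mSA$.
\end{proof}

\subsection{Stability of the response}\label{sec:stable}

\begin{lemma}\label{lem:stable}
For all $y,y'\in(0,\infty)^{\C}$,
\[
\sum_{c\in\C}\frac{G(y)(c)}{y(c)^2}=0
\qquad\text{and}\qquad
\|G(y)-G(y')\|_\infty\le L\,\|\log y-\log y'\|_\infty.
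\]
\end{lemma}

\begin{proof}
The identity is \eqref{eq:balance}, summed over all players and their relevant states.

For the inequality, note that every response has full support. Whether a weight vanishes therefore does not depend on $y$. Let $\gamma=2\|\log y-\log y'\|_\infty$. Let $\sigma_h$ be the largest absolute log-ratio between corresponding action probabilities of $\bpi(y)$ and $\bpi(y')$ in layer $h$, and put $\omega_h=m\sum_{h'<h}\sigma_{h'}$.

The weight of a trace ending in layer $h$ is a polynomial in the action probabilities with nonnegative coefficients. Each monomial has at most one factor per player and per layer before $h$. So a nonzero weight changes by a log-ratio of at most $\omega_h$, and a nonzero rate by at most $\gamma+\omega_h$. The tree theorem gives $\sigma_h\le2A(\gamma+\omega_h)$. Hence $\gamma+\omega_{h+1}\le(1+2mA)(\gamma+\omega_h)$, and so $\omega_{H+1}\le(3mA)^H\gamma$.

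A coordinate of $G$ is a difference of two terms of the form $w^i_{\bpi}(\tau)\pi^i(a\mid s)Q^{i,\bpi}(s,a')\in[0,H]$. Each term is again a polynomial with nonnegative coefficients and at most one factor per player and layer in each monomial. It therefore changes by at most $H(1-e^{-\omega_{H+1}})\le H\omega_{H+1}$, which proves the claim.
\end{proof}

\subsection{Bounding the weighted regrets}\label{sec:slack}

The next lemma uses nothing about the game beyond Lemma~\ref{lem:stable} and $\|G\|_\infty\le H$.

\begin{lemma}\label{lem:slack}
In Algorithm~\ref{alg:main}, $y$ stays positive and $z_k(c)\ge1$ for all $k$ and $c$.
\end{lemma}

\begin{proof}
Assume that $z_0,\dots,z_{k-1}\ge1$, and consider all blocks, of all constraints, whose first round is at most $k$. Call a block \emph{current} if it contains round $k$, and \emph{past} otherwise. For a block $I$ of a constraint $c$, let $n_I$ be its length and $y_I$ its forecast. Let $z_I$ be the slack of $c$ when $I$ opens, and $z_I^+$ the slack when $I$ ends, or at round $k$ if $I$ is current. Put
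\[
d_I=z_I-y_I,\qquad e_I=z^+_I-y_I,\qquad
\mathcal D=\sum_I\frac{d_I^2}{z_I^3},\qquad
\mathcal E=\sum_{I\text{ past}}\frac{e_I^2}{z_I^3}.
\]
Since $\eta H\le1/10$ and $n_I\le z_I$,
\begin{equation}\label{eq:close}
y_I,\ z_I^+\in[0.9z_I,\,1.1z_I].
\end{equation}
In particular all forecasts so far, and $z_k$, are positive.

\emph{Step 1: block lengths.} We claim that
\begin{equation}\label{eq:length}
n_I^2\le z_I\le5n_I^2.
\end{equation}
The first inequality is part of the rule. Suppose that a block of $c$ opens at time $j$ with length $n$, and that $z_j(c)>5n^2$. Then $2n$ does not divide $j$, so $j-n$ is a nonnegative multiple of $2n$. Every block is an aligned dyadic interval, and the block of $c$ containing round $j-n+1$ ends by round $j$. That block therefore opens at time $j-n$ and has length at most $n$. But $z_{j-n}(c)>5n^2-n\ge4n^2$, so the rule gives it length at least $2n$, a contradiction.

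\emph{Step 2: movement of the forecasts.} Let $I^-$ be the block preceding $I$ for the same constraint, and let $\mu_I=|\log(y_I/y_{I^-})|$. For a first block, set $y_{I^-}=z_{I^-}=2N$ and $e_{I^-}=0$. Then $y_I-y_{I^-}=e_{I^-}-d_I$. By \eqref{eq:close}, both forecasts are at least $0.8z_I$, and $z_I\ge0.9z_{I^-}$. Thus
\begin{equation}\label{eq:move}
\sum_I\frac{\mu_I^2}{z_I}\le\sum_I\frac{2(e_{I^-}^2+d_I^2)}{0.64\,z_I^3}\le5(\mathcal E+\mathcal D).
\end{equation}

\emph{Step 3: forecast errors.} Let $I$ be a past block of $c$, and let $\hat g$ be the evaluation used to set $y_I$. Then $e_I=\eta\sum_{j\in I}\big(\hat g(c)-G(y_j)(c)\big)$. Write $J\subseteq I$ if the rounds of the block $J$, of any constraint, lie in $I$. Between the evaluation of $\hat g$ and the end of $I$, only blocks $J\subseteq I$ set their forecasts. Indeed, longer blocks opening together with $I$ were handled earlier, and a block opening strictly inside $I$ lies within $I$ by alignment. Lemma~\ref{lem:stable} gives $|e_I|\le\eta n_IL\sum_{J\subseteq I}\mu_J$.

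There are at most $Nn_I$ blocks $J\subseteq I$. By \eqref{eq:length} each has $z_J\le5n_I^2\le5z_I$, and also $n_I^3\le z_I^2$. By Cauchy--Schwarz,
\[
\frac{e_I^2}{z_I^3}\le\eta^2L^2N\frac{n_I^3}{z_I^3}\sum_{J\subseteq I}\mu_J^2\le5\eta^2L^2N\sum_{J\subseteq I}\frac{\mu_J^2}{z_J}.
\]
Each $J$ lies in at most $N$ blocks $I$, one per constraint. Summing and using \eqref{eq:move}, we get $\mathcal E\le25\eta^2L^2N^2(\mathcal E+\mathcal D)=(\mathcal E+\mathcal D)/4$. Hence $\mathcal E\le\mathcal D/3$.

\emph{Step 4: the potential.} Apply the identity $\frac1z=\frac1y-\frac{z-y}{y^2}+\frac{(z-y)^2}{zy^2}$ at both ends of each block:
\[
\sum_c\Big(\frac1{z_k(c)}-\frac1{z_0(c)}\Big)=\sum_I\Big(\frac{z_I-z_I^+}{y_I^2}+\frac{e_I^2}{z_I^+y_I^2}-\frac{d_I^2}{z_Iy_I^2}\Big).
\]
The first terms on the right add up to $\eta\sum_{j=1}^k\sum_cG(y_j)(c)/y_j(c)^2$, which is zero by Lemma~\ref{lem:stable}. A current block has $|e_I|\le2\eta Hn_I$, so the sum of $e_I^2/z_I^3$ over the current blocks is at most $4N\eta^2H^2\le0.04$. With \eqref{eq:close},
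\[
\sum_c\frac1{z_k(c)}\le\frac12+1.38\,(\mathcal E+0.04)-0.75\,\mathcal D<1.
\]
All terms on the left are positive, so $z_k(c)>1$ for every $c$.
\end{proof}

\subsection[Proof of the main theorem]{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We first check that each base profile is ready when it is needed. Iteration $0$ makes two evaluations. Iteration $j\ge1$ makes $2+v_2(j)$, where $2^{v_2(j)}$ is the largest power of two dividing $j$. Since $\sum_{j=1}^{k-1}v_2(j)\le k$, the profile $\bbeta_k$ is known after at most $3k$ evaluations, that is, before phase $k$.

By Lemmas~\ref{lem:decomp} and~\ref{lem:slack}, for all $i$, $\phi$ and $k$,
\[
\sum_{j=1}^k\Gain^i_\phi(\bbeta_j)=\sum_{c\in\C_\phi}\frac{z_0(c)-z_k(c)}{\eta}\le20LN^3.
\]
Every phase lasts exactly $3mSAB\le6m^2SAH$ episodes. The base profiles of phase $0$ and of a final incomplete phase have gain at most $H$. Lemma~\ref{lem:query} now gives
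\[
\SwRe^i_T\le1+6m^2SAH\,(2H+20LN^3)\le500\,m^5H^2SA\,(3mS^3A^7)^H.
\]
Between two queries, a player passes a bounded number of times over its at most $(SA^2)^H$ constraints and solves linear systems of polynomial size. This gives the running time.
\end{proof}

\section{Long horizons and history-dependent deviations}\label{sec:long}

Theorem~\ref{thm:main} says nothing until $T$ is exponential in $H$. To cover all $T$, and to handle stronger deviations, we now let the queries carry messages. Here $T$ is known. Let $p_h$ be the $h$th prime, and set
\[
K=mA^2,\qquad \kappa=2Kp_H\lceil\log_2(2T)\rceil.
\]

\begin{theorem}\label{thm:long}
There is a decentralized algorithm with two modes, using $\poly(m,S,A,H,\log T)$ operations per episode, with the following guarantees for all players $i$ in self-play.
\begin{enumerate}
\item[(a)] In Halton mode, with probability one, $\HiRe^i_T\le\poly(m,S,A,H,\log T)\cdot\kappa^H$.
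\item[(b)] If Halton mode is used when $\kappa^H\le\sqrt T$ and sampling mode otherwise, then for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\SwRe^i_T\le\poly\big(m,S,A,H,\log\tfrac T\delta\big)\cdot\min\{\sqrt T,\kappa^H\}\le\poly\big(m,S,A,H,\log\tfrac T\delta\big)\cdot T^{\frac12-\frac1{2H}}.
\]
\end{enumerate}
The degrees of all these polynomials are absolute constants.
\end{theorem}

The players compute a sparse correlated equilibrium at each state by backward induction. They then schedule these equilibria so that the layers are nearly independent over time. The main complication is that influence, and hence communication, may flow in only one direction.

\paragraph{Messages.}
For $j\ne i$, write $j\to i$ if $Q^{i,\bpi}$ depends on $\pi^j$. Each player $j$ draws two independent policies $\rho_0^j,\rho_1^j$ as in Lemma~\ref{lem:eval}. By the same null-set argument, almost surely $j\to i$ holds exactly when replacing $\rho_0^j$ by $\rho_1^j$ in $\brho_0$ changes $Q^i$. So $m+1$ queries show each player its in-neighbors, and afterwards one query sends a bit from $j$ to all its out-neighbors.

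Let $U(i)$ consist of $i$ and all players with a path to $i$. By taking turns and relaying for $m$ sweeps, the players deliver a $k$-bit string from each member of $U(i)$ to $i$, for all $i$, using $k\cdot\poly(m)$ queries. In this way $i$ learns the graph on $U(i)$ and its own strongly connected component $C$. All members of $C$ have the same set $U(i)$, which we denote by $U(C)$. We call $|U(C)|$ the \emph{rank} of $C$. The other components inside $U(C)$ have smaller rank, and players outside $U(C)$ do not affect the action values of $C$.

\paragraph{Tables and seeds.}
A \emph{table} $x^i_s$ is a map from $[0,1)$ to distributions on $\A_i$ that is constant on each of finitely many half-open intervals. A \emph{seed} $u$ has a coordinate $u^C_h\in[0,1)$ for each component and layer. It selects the profile $\bpi[u]$ in which $i\in C$ plays $x^i_s(u^C_{h(s)})$ at $s$. Each mode specifies a law $\nu$ on seeds and a \emph{batch} of $n$ seeds.
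\begin{itemize}
\item \emph{Halton mode.} Under $\nu$ we have $u^C_h=u_h$ for all $C$, with $u_1,\dots,u_H$ independent and uniform. The batch is deterministic. Its $t$th seed has $u_h=\sum_{j\ge0}t_jp_h^{-j-1}$, where $t-1=\sum_{j\ge0}t_jp_h^j$ in base $p_h$.
\item \emph{Sampling mode.} Under $\nu$ all $u^C_h$ are independent and uniform, and a batch consists of $n$ fresh samples. The first member of $C$ draws the coordinates of $C$ and announces which table entries they select.
\end{itemize}

\begin{algorithm}[ht]
\caption{$\textsc{Plan}(n)$}\label{alg:plan}
\begin{algorithmic}[1]
\STATE Find the components. Then, for $h=H,\dots,1$, for each $s\in\S_h$, and for $j=1,\dots,m$, every component $C$ of rank $j$ performs steps 2--5.
\STATE In Halton mode, let $\mathcal I$ be the partition of $[0,1)$ by the breakpoints of the tables of $U(C)\setminus C$ at $s$. In sampling mode, let $\mathcal I=\{[0,1)\}$.
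\STATE Run the method of Lemma~\ref{lem:ellipsoid}, with one coordinate for each $(i,a,b)$ with $i\in C$ and $a\ne b$. On its $l$th call $\lambda_l$, each $i\in C$ picks $x^i_l$ balanced for $\lambda_l(i,\cdot,\cdot)$. Make one query per seed of a batch: $C$ plays $x_l$ at $s$, finished tables are read at the seed, and strategies not otherwise specified are uniform. For $I\in\mathcal I$, let $v_{l,I}(i,a,b)$ be the batch average of $\mathbf 1\{u^C_h\in I\}\,r^i(s,a,b)$, rounded down to a multiple of $1/n$. Share these numbers within $C$ and reply with $\sum_Iv_{l,I}$.
\STATE By a fixed deterministic method, find a vertex $\alpha$ of the polytope
\[
\alpha\ge0,\qquad \textstyle\sum_l\alpha_{l,I}=1\ \ (I\in\mathcal I),\qquad \sum_{l,I}\alpha_{l,I}v_{l,I}\le\frac1n\mathbf 1.
\]
\STATE Split each $I$ into intervals of lengths $\alpha_{l,I}|I|$, on which the tables of $C$ at $s$ equal $x_l$. Announce the breakpoints.
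\STATE Once all tables are finished, return the profiles $\bpi[u]$ for the seeds $u$ of one more batch.
\end{algorithmic}
\end{algorithm}

The following lemma is proved in Appendix~\ref{app:plan}.

\begin{lemma}\label{lem:plan}
There is a publicly known integer $W=\poly(m,S,A,H,\log T)$ such that, for $n\le2T$, $\textsc{Plan}(n)$ can be run with exactly $Wn$ queries and polynomial work between queries. For every player and every prefix of the output, the total gain is
\begin{enumerate}
\item[(a)] $O(H^2AK\kappa^H)$ for every deviation, in Halton mode;
\item[(b)] $O(H^2AK\sqrt{Sn\iota})$ for every swap function, in sampling mode, where $\iota=\log(mSAT/\delta)$. These bounds hold simultaneously with probability at least $1-\delta/(2T)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Play proceeds in epochs $e=0,1,\dots$. Epoch $e$ has a list of $2^e$ profiles: the uniform profile if $e=0$, and the output of $\textsc{Plan}(2^e)$ otherwise. Each profile in the list is the base for $2W$ consecutive queries, and these $W2^{e+1}$ queries run $\textsc{Plan}(2^{e+1})$. Only epochs with $2^e\le T$ begin.

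Let $R$ be the bound of Lemma~\ref{lem:plan} at $n=2T$. Each profile in a list is the base for $2WB$ episodes. We bound by $H$ the gains of the uniform profile and of the profile in use in episode $T$. By Lemma~\ref{lem:query}, the regret is then at most $1+2WB(2H+R\log_2T)$. In sampling mode we take a union bound over the epochs. Finally, $\min\{\sqrt T,\kappa^H\}\le(\sqrt T)^{1-1/H}\kappa$.
\end{proof}

\appendix

\section{Deferred Proofs}\label{app:plan}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
\emph{Feasibility and sparsity.} By \eqref{eq:balance}, and because we round down, each reply has a nonpositive inner product with its call $\lambda_l$. Lemma~\ref{lem:ellipsoid} gives a convex combination of the replies that is at most $1/n$ in every coordinate. Using its coefficients for every $I$ shows that the polytope in step 4 is nonempty.

Let $d_C=\sum_{i\in C}|\A_i|(|\A_i|-1)$. Apart from nonnegativity the polytope has $|\mathcal I|+d_C$ constraints, so a vertex has at most that many nonzero entries. Hence $C$ creates at most $d_C$ new breakpoints. All tables at $s$ together thus cut $[0,1)$ into at most $1+\sum_Cd_C\le K$ intervals. In particular, the replies lie in $[-H-K,H]^{d_C}$.

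\emph{Cost.} There are at most $mS$ stages, each with polynomially many calls. The data of the linear programs are bounded multiples of $1/n$, so each vertex has a common denominator with polynomially many bits. Each component multiplies the common denominator of the breakpoints at $s$ by one such number. All messages therefore have polynomial length. A batch costs $n$ queries and, in sampling mode, $n$ rounds of announcements. Padding the message lengths and the numbers of calls to public upper bounds gives a fixed timetable of $Wn$ queries.

\emph{Expected gain.} Let $\bar v_{l,I}(i,a,b)$ be the expectation under $\nu$ of the quantity averaged in step 3. Besides $x_l$, the local regret $r^i(s,a,b)$ depends only on the strategies of $U(C)\setminus C$ at $s$ and on later layers. These tables are already final. In both modes, conditionally on $u^C_h\in I$, the position of $u^C_h$ within $I$ is independent of the strategies they select. For the final tables we therefore have
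\[
\E_{u\sim\nu}\,r^i_{\bpi[u]}(s,a,b)=\sum_{l,I}\alpha_{l,I}\,\bar v_{l,I}(i,a,b)\le\frac1n+K\zeta,
\]
where $\zeta$ is the largest value of $\|v_{l,I}-\bar v_{l,I}\|_\infty$ in the run. In \eqref{eq:vd}, the probability of $\xi$ depends only on the layers before $h$, and the local regret only on the remaining layers. Under $\nu$ these are independent, and the probabilities at each step add up to one. Hence, for every $i$ and $\psi$,
\begin{equation}\label{eq:mean}
\E_{u\sim\nu}\,\Gain^i_\psi(\bpi[u])\le HA\Big(\frac1n+K\zeta\Big).
\end{equation}

\emph{Halton mode.} A box is a product of half-open intervals in $[0,1)^H$. Call $f:[0,1)^H\to\mathbb R$ \emph{simple} if it is an average of functions of the form $\sum_{k\le K^H}c_k\mathbf 1_{X_k}$, with boxes $X_k$ and $c_k\in[0,H]$. By Lemma~\ref{lem:halton}, the sum of a simple $f$ over the first $n'\le2T$ seeds differs from $n'\int f$ by at most $2H\kappa^H$.

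The expected loss under $\bpi[u]$ is a simple function of $u$, with or without a deviation, and so is each action value. To see this, fix the random numbers that generate the actions and the transitions. Given the trajectory up to step $h$, the next step depends on $u$ only through the interval containing $u_h$, among at most $K$ intervals. So $[0,1)^H$ splits into at most $K^H$ boxes on each of which the trajectory is constant. Now average over the random numbers.

Multiplying by $\mathbf 1\{u_h\in I\}x^i_l(a)$ preserves simplicity. The quantity averaged in step 3 is therefore a difference of two simple functions, which gives $\zeta\le(4H\kappa^H+1)/n$. The gain is also such a difference. By \eqref{eq:mean}, its sum over any prefix of the output is at most
\[
HA\big(1+K(4H\kappa^H+1)\big)+4H\kappa^H=O(H^2AK\kappa^H).
\]

\emph{Sampling mode.} Given the past, each average in step 3 is a mean of $n$ independent variables in $[-H,H]$. There are polynomially many averages, so Hoeffding's inequality gives $\zeta=O(H\sqrt{\iota/n})$ with probability at least $1-\delta/(4T)$. The output batch is independent of the tables. Apply Hoeffding's inequality to it, with a union bound over $m$ players, $n$ prefixes and at most $A^{SA}$ swap functions. With probability at least $1-\delta/(4T)$, every prefix sum of gains exceeds its mean by at most $O(H\sqrt{nSA\iota})$. Together with \eqref{eq:mean}, this proves (b).
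\end{proof}

\section{Auxiliary Lemmas}

Both lemmas are standard. The first follows \citet{papadimitriou} and the second \citet{halton}.

\begin{lemma}\label{lem:ellipsoid}
Let $d\ge2$ and $M,n\ge1$ be integers. Suppose that an oracle, called at a rational $\lambda\in[0,1]^d$, replies with some $v\in[-M,M]^d\cap\frac1n\mathbb Z^d$ satisfying $\langle\lambda,v\rangle\le0$. A deterministic method running in time $\poly(d,\log(Mn))$ collects replies that have a convex combination with all coordinates at most $1/n$.
\end{lemma}

\begin{proof}
Stop if a reply is zero. Otherwise run the central-cut ellipsoid method \citep[Section~3.2]{gls}, starting from a ball around the cube. If the center $\lambda$ lies outside the cube, cut along a violated facet. If it lies inside, call the oracle and keep the half-space $\{\lambda':\langle\lambda',v\rangle\ge\langle\lambda,v\rangle\}$. Within the stated time the volume falls below $(dMn)^{-d}$. The last ellipsoid contains
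\[
Z=\{\lambda\in[0,1]^d:\langle\lambda,v\rangle\ge0\text{ for all replies }v\}.
\]
If the required combination did not exist, the minimax theorem would give a probability vector $\lambda^*$ with $\langle\lambda^*,v\rangle>1/n$ for all replies. Every point of the cube within $\ell_\infty$-distance $1/(dMn)$ of $\lambda^*$ would then lie in $Z$. These points have volume at least $(dMn)^{-d}$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:halton}
Let $J\ge1$ be an integer and let $n\le2^J$. For every box $X$, the number of the first $n$ Halton seeds that lie in $X$ differs from $n\operatorname{vol}(X)$ by at most $2(2p_HJ)^H$.
\end{lemma}

\begin{proof}
Call a box elementary if each side $h$ has the form $[k_hp_h^{-j_h},(k_h+1)p_h^{-j_h})$ with integers $k_h,j_h\ge0$. By the Chinese remainder theorem, the $t$th seed lies in such a box exactly when $t$ lies in one residue class modulo $\prod_hp_h^{j_h}$. The error for an elementary box is thus at most one.

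Round each side $h$ of $X$ inward, and also outward, to multiples of $p_h^{-J}$. Each of the two resulting boxes is a disjoint union of at most $\prod_h(2p_hJ)$ elementary boxes, and its volume is within $2H2^{-J}$ of $\operatorname{vol}(X)$. The error for $X$ is therefore at most $(2p_HJ)^H+2H\le2(2p_HJ)^H$.
\end{proof}

\end{document}
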